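# Resonance and exact almost sure rates for density estimation under high rate sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the kernel density estimator built from a geometrically mixing continuous time process observed at the instants $i\delta_n$, $i\le n$. Its known almost sure rate requires the mean-square condition on $\delta_n$ and a second condition, which amounts to a lower bound on the smoothness of the density. We show that such a second condition is necessary, and we determine it. Apart from one pair of exponents, the rate holds for every process of the usual class if and only if $n\delta_n^2h_n^d/\ln n\to\infty$, and it is then an exact law of the single logarithm. For smaller steps the grid can resonate with the sample path. The estimator may then lose a power of $n$, or be almost surely unbounded, although its variance is that of the i.i.d. case. Finally, updating the scheme only when $n$ doubles removes the resonance, at a cost of at most a logarithmic factor in the step, and gives an exact law of the iterated logarithm.

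*Key words:* continuous time, density estimation, sampling scheme, strong mixing, law of the single logarithm, law of the iterated logarithm.

*MSC:* 62G07, 62M09, 60F15.

## 1 Introduction

Suppose that a continuous time process is observed at the instants $i\delta_n$, $i=1,\dots,n$, with $\delta_n\to0$ and $n\delta_n\to\infty$. When $n$ increases by one, the whole grid moves. Mean-square results are not affected by this, since they concern one $n$ at a time. Almost sure results concern all the grids at once, on a single sample path. We ask what this costs for the kernel density estimator $\hat f_n$. In particular, is a step that is large enough in mean square also large enough almost surely?

The mean-square theory goes back to Castellana and Leadbetter (1986), who obtained parametric rates from irregular sample paths. For sampled data, Blanke and Pumo (2003) gave a threshold $\delta_n^*(\gamma_0)$, depending on a local dependence coefficient $\gamma_0$, above which the variance is that of an i.i.d. sample. Later work includes Lejeune (2007) for frequency polygons and Amorino and Gloter (2022a, 2022b) for diffusions, again in mean square. The most general almost sure result known to us is due to Blanke (2003, 2006), who extended Bosq (1997). It states that
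$$\limsup_{n\to\infty}\sqrt{\frac{nh_n^d}{\ln n}}\,\big|\hat f_n(x)-E\hat f_n(x)\big|\le 2^{3/2}f^{1/2}(x)\|K\|_2\quad\text{a.s.}\tag{1.1}$$
if $\delta_n/\delta_n^*(\gamma_0)\to\infty$ and $n\delta_n^2h_n^d/(\ln n)^3\to\infty$. The last condition comes from Bernstein's inequality. For a density of smoothness $r_0$, it leads to the restriction $r_0>d/\max(1,\gamma_0)$ on the use of steps close to $\delta_n^*$. We know of no study of its necessity, and of no lower bound matching (1.1).

Two other lines of work are relevant. For an i.i.d. sample the pointwise rate involves $\ln\ln n$ (Hall, 1981; Arcones, 1997), whereas arrays with independent rows obey a law of the single logarithm (Hu and Weber, 1992; see also Lai, 1974). Our rows are neither nested nor independent. Next, Riemann sums of a bounded periodic function converge almost everywhere along nested grids (Jessen, 1934), but may diverge along all grids (Rudin, 1964). We find a similar dichotomy, and it survives geometric mixing and bounds on the bivariate densities.

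In Section 2 we give a general upper bound, and we show that the limit in (1.1) equals half of the stated bound. In Section 3 we construct resonant processes. They show that our condition on $\delta_n$ is necessary and that strong consistency itself can fail. In Section 4 we remove the restriction on $r_0$ by freezing the scheme between powers of two. Section 5 contains the proofs.

## 2 Almost sure convergence with a moving step

### 2.1 Assumptions and notation

Let $\{X_t,\ t\in\mathbb R\}$ be a measurable $\mathbb R^d$-valued process whose variables have a common density $f$. Fix $x\in\mathbb R^d$ and a bounded, compactly supported kernel $K$ with $\int K=1$. Put
$$\hat f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_{i\delta_n}}{h_n}\Big),\qquad D_n=\hat f_n(x)-E\hat f_n(x),\qquad\sigma^2=f(x)\|K\|_2^2 .$$
The conditions on the process are those of Blanke (2006), together with $f(x)>0$.

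**Assumption 2.1 (A2.1)**

(i) $f$ is bounded, and is continuous and positive at $x$.

(ii) For $s<t$, $(X_s,X_t)$ has a density $f_{t-s}$ depending only on $t-s$.

(iii) The strong mixing coefficient satisfies $\alpha(u)\le\alpha_0e^{-\alpha_1u}$ for some $\alpha_0,\alpha_1>0$.

(iv) For some $u_0>0$ and all $u\ge u_0$, $\|f_u-f\otimes f\|_\infty\le\pi(u)$, where $\pi$ is bounded, nonincreasing and integrable.

(v) For some $\gamma_0>0$ and $M<\infty$, $f_u(y,z)\le Mu^{-\gamma_0}$ for $0<u<u_0$ and $y,z$ in a neighbourhood of $x$.

We write $\mathcal X(f,\gamma_0)$ for this class. All other constants may depend on the process. The mean-square threshold is
$$\delta_n^*(\gamma_0)=\begin{cases}h_n^d&\text{if }\gamma_0<1,\\ h_n^d\ln(1/h_n)&\text{if }\gamma_0=1,\\ h_n^{d/\gamma_0}&\text{if }\gamma_0>1.\end{cases}$$

**Assumption 2.2 (A2.2)** For some $a,b\in(0,1)$:

(i) $h_n$ is eventually nonincreasing, $\inf_n h_{2n}/h_n>0$, and $h_n^d=n^{-b+o(1)}$;

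(ii) $n(\delta_n/\delta_{n+1}-1)\to a$;

(iii) $\delta_n/\delta_n^*(\gamma_0)\to\infty$.

Condition (ii) holds for $n^{-a}$ multiplied by any powers of iterated logarithms. It implies that $\delta_n=n^{-a+o(1)}$ and that $n\delta_n$ is eventually increasing. Condition (iii) gives $a\le b$. It also gives $ED_n^2\sim\sigma^2/(nh_n^d)$, see (5.3). We call the scheme *exceptional* if $a=b=1/3$.

### 2.2 Main result

Consider the following conditions.

**(C1)** The scheme is not exceptional and $n\delta_n^2h_n^d/\ln n\to\infty$.

**(C2)** $n\delta_n^2h_n^d/(\ln n)^3\to\infty$.

**(C3)** For all $t$, all $u>0$ and all Borel subsets $E$ of a neighbourhood of $x$,
$$P(X_{t+u}\in E\mid X_s,\ s\le t)\le M(1+u^{-\gamma_0})\,\mathrm{Leb}(E).$$

**Theorem 2.1** *Suppose that A2.1 and A2.2 hold.*

*(a) If the scheme is not exceptional, then*
$$D_n=O\Big(\sqrt{\frac{\ln n}{nh_n^d}}+\frac{\ln n}{n\delta_nh_n^d}\Big)\quad\text{a.s.}$$

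*(b) If one of (C1), (C2), (C3) holds, then for both signs*
$$\limsup_{n\to\infty}\ \pm\sqrt{\frac{nh_n^d}{\ln n}}\,D_n=\sqrt2\,\sigma\quad\text{a.s.}\tag{2.1}$$

**Remarks**

- Equality (2.1) holds for every process concerned. So the factor $\ln n$ in (1.1) cannot be replaced by the $\ln\ln n$ of the i.i.d. case, even for an Ornstein–Uhlenbeck process.
- (C3) is a conditional form of A2.1(v). It holds for Markov processes with transition densities bounded by $M(1+u^{-\gamma_0})$. For these, the mean-square condition on $\delta_n$ is enough.

## 3 Resonance: the step cannot be smaller

In this section we assume that $K$ is bounded below by a positive constant near the origin, as the usual kernels of all orders are. Put
$$\tau_n=n\delta_nh_n^d,\qquad\rho_n=\frac{\ln(1+\tau_n)}{\tau_n},\qquad\psi_n=\sqrt{\frac{\ln n}{nh_n^d}}+\rho_n .$$

**Theorem 3.1** *Let $f$ be any density satisfying A2.1(i), and suppose that A2.2 holds.*

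*(a) Suppose that $\liminf n\delta_n^2h_n^d/\ln n<\infty$. For every $A>0$ there is a strictly stationary process, belonging to $\mathcal X(f,\gamma)$ for all $\gamma>0$, such that $\limsup D_n/\psi_n\ge A$ a.s.*

*(b) Suppose that $\liminf n\delta_nh_n^d=0$. There is a strictly stationary $1$-dependent process, belonging to $\mathcal X(f,\gamma)$ for all $\gamma>0$, such that*
$$\limsup_{n\to\infty}\hat f_n(x)=+\infty\quad\text{a.s.}$$

*(c) Suppose moreover that $\gamma_0>b$. In each of (a) and (b), a single process of $\mathcal X(f,\gamma_0)$ gives the conclusion for every sequence of steps $(\delta_n')$ satisfying A2.2(ii) and $\delta_n/2\le\delta_n'\le2\delta_n$.*

**Corollary 3.1** *Suppose that A2.1(i) and A2.2 hold and that the scheme is not exceptional.*

*(a) The rate $D_n=O(\sqrt{\ln n/(nh_n^d)})$ holds a.s. for every process of $\mathcal X(f,\gamma_0)$ if and only if $n\delta_n^2h_n^d/\ln n\to\infty$.*

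*(b) If $a+b<1$, then $D_n=O(\psi_n)$ a.s. for every process of the class, and $\limsup D_n/\psi_n>0$ a.s. for one of them.*

*(c) If $a+b>1$, then $\hat f_n(x)$ is a.s. unbounded for one of them.*

We now turn to the steps close to $\delta_n^*$ used by Blanke (2006). Assume that the bias satisfies
$$h_n^{-r_0}\big(E\hat f_n(x)-f(x)\big)\to b_{r_0}(x)\quad\text{whenever }h_n\to0.\tag{3.1}$$
This holds if $f$ is $r_0$ times continuously differentiable and $K$ has order $r_0$. Let $\ln_p$ be the $p$-times iterated logarithm, $p\ge2$, and put $r^*=d/\max(1,\gamma_0)$.

**Corollary 3.2** *Let $h_n=c_1(\ln n/n)^{1/(2r_0+d)}$ and $\delta_n=\delta_n^*(\gamma_0)\ln_pn$.*

*(a) If $r_0>r^*$, or if $r_0=r^*$ and $\gamma_0\ge1$, then for every process of $\mathcal X(f,\gamma_0)$*
$$\limsup_{n\to\infty}\Big(\frac n{\ln n}\Big)^{\frac{r_0}{2r_0+d}}|\hat f_n(x)-f(x)|=\sqrt2\,c_1^{-d/2}\sigma+c_1^{r_0}|b_{r_0}(x)|\quad\text{a.s.}$$

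*(b) If $r^*/2<r_0<r^*$, the worst almost sure rate over the class is exactly*
$$\frac{\ln n}{n\delta_nh_n^d}=n^{-\frac{2r_0-r^*}{2r_0+d}+o(1)}.$$

*(c) If $r_0<r^*/2$, then $\limsup\hat f_n(x)=+\infty$ a.s. for some process of the class.*

**Remarks**

- In all three cases the root mean-square error is $O((\ln n/n)^{r_0/(2r_0+d)})$. For $r_0=2$ and $\gamma_0<1$, case (b) occurs for $d=3$ and case (c) for all $d\ge5$.
- With this bandwidth, the condition of Corollary 3.1(a) reads $\delta_n/h_n^{r_0}\to\infty$. It does not involve $\gamma_0$.
- The processes of Theorem 3.1 visit small neighbourhoods of $x$ in short periodic bursts. A given grid is very unlikely to be in phase with a burst, but some grid of index between $N$ and $2N$ often is. Their sample paths are not continuous, which A2.1 allows.
- Two boundary cases are settled only up to logarithmic factors. These are the exceptional scheme when (C2) fails, and strong consistency when $a+b=1$.

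## 4 Frozen sampling schemes

For $2^k\le n<2^{k+1}$ put $\bar h_n=h_{2^k}$ and $\bar\delta_n=\delta_{2^k}$. Let $\bar f_n$ be the kernel estimator with $n$ observations, bandwidth $\bar h_n$ and step $\bar\delta_n$. The bandwidth, the step and the duration of the experiment change only by bounded factors.

**Theorem 4.1** *Suppose that A2.1 and A2.2 hold. Suppose also that (C2) holds, or that $\delta_n\ge h_n^d(\ln n)^3$ eventually, which is automatic if $\gamma_0>1$. Then for both signs*
$$\limsup_{n\to\infty}\ \pm\sqrt{\frac{n\bar h_n^d}{\ln\ln n}}\,\big(\bar f_n(x)-E\bar f_n(x)\big)=\sqrt2\,\sigma\quad\text{a.s.}$$

**Corollary 4.1** *Assume A2.1 and (3.1), and let $h_n=c_1(\ln\ln n/n)^{1/(2r_0+d)}$. Take $\delta_n=h_n^{d/\gamma_0}\ln_pn$ if $\gamma_0>1$, and $\delta_n=h_n^d(\ln n)^3$ if $\gamma_0\le1$. Then, whatever the value of $r_0$,*
$$\bar f_n(x)-f(x)=O\Big(\big(\ln\ln n/n\big)^{\frac{r_0}{2r_0+d}}\Big)\quad\text{a.s.}$$

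**Remarks**

- For $r_0<r^*$, this experiment is shorter by a power of $n$ than any experiment that is valid over the whole class according to Corollary 3.1(a), with the bandwidth of Corollary 3.2.
- The sequence $\bar h_n$ satisfies A2.2(i). Hence Theorems 2.1 and 3.1 remain true if only the bandwidth is frozen, and the improvement is due to the step.

## 5 Proofs

Throughout, $n$ is large and $c,C$ denote positive constants. Put $v_n=h_n^d$ and $K_n(y)=K((x-y)/h_n)$. For a finite set $I$ of integers let
$$S_n(I)=\sum_{i\in I}\big(K_n(X_{i\delta_n})-EK_n(X_0)\big),\qquad V_n(I)=\#\{i\in I:K_n(X_{i\delta_n})\ne0\}.$$
We write $S_n=S_n(\{1,\dots,n\})=nv_nD_n$. The proofs of Theorems 2.1 and 4.1 do not use $\int K=1$. Replacing $K$ by $-K$, it is therefore enough to treat one sign.

### 5.1 Auxiliary results

By A2.1(iv) and (v), $|f_u-f\otimes f|\le\Pi(u)$ near $(x,x)$, where $\Pi$ is nonincreasing, integrable at infinity, and equal to $Cu^{-\gamma_0}$ on $(0,1]$. So for $n\le n'$,
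$$|\mathrm{Cov}(K_n(X_s),K_{n'}(X_t))|\le C\min\{v_n,\ v_n^2\,\Pi(|t-s|)\}.\tag{5.1}$$
The sum $\sum_{j\ge1}\Pi(j\delta)$ is $O(\delta^{-1})$, $O(\delta^{-1}\ln(1/\delta))$ or $O(\delta^{-\gamma_0})$ according as $\gamma_0<1$, $\gamma_0=1$ or $\gamma_0>1$. Hence A2.2(iii) gives
$$v_n\sum_{j\ge1}\Pi(j\delta_n)\to0,\quad\text{and in particular}\quad v_n\delta_n^{-\gamma_0}\to0.\tag{5.2}$$
Since $\mathrm{Var}\,K_n(X_0)\sim\sigma^2v_n$, it follows that
$$\mathrm{Var}\,S_n(I)=|I|\,v_n(\sigma^2+o(1))\quad\text{uniformly in }I.\tag{5.3}$$

We use three classical facts. In the first two, the $Y_j$ are independent, centred and bounded by $B$, with total variance $s^2$.

*Bernstein's maximal inequality* (see Freedman, 1975). With probability at least $1-2e^{-t}$, all partial sums of the $Y_j$ are at most $s\sqrt{2t}+Bt$ in absolute value.

*Kolmogorov's lower bound* (Stout, 1974, Theorem 5.2.2). If $z\to\infty$ and $Bz/s\to0$, then $P(\sum Y_j>zs)\ge\exp(-(1+o(1))z^2/2)$.

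*Rio's coupling* (Rio, 2000, Chapter 5). Let $Y$ be a bounded real variable and $\mathcal A$ a $\sigma$-field. Using one extra independent uniform variable, one can construct $Y^*$, independent of $\mathcal A$ and distributed as $Y$, with $E|Y-Y^*|\le4\|Y\|_\infty\,\alpha(\mathcal A,\sigma(Y))$.

Fix $L$ such that $\alpha(L\ln n)\le Cn^{-10}$. Let $Y_1,Y_2,\dots$ be functions of the path on successive time intervals separated by at least $L\ln n$, with $\sum\|Y_j\|_\infty\le Cn$. Applied recursively, the coupling gives independent variables $Y_j^*$, distributed as the $Y_j$, such that
$$E\sum_j|Y_j-Y_j^*|\le Cn^{-9}.\tag{5.4}$$

Let $q_n=\lceil L\ln n/\delta_n\rceil$, so that $q_nv_n\le C\ln n$. Given an integer $R\ge1$, on which constants may depend, a *block* is a set of integers of diameter at most $Rq_n$. For every block,
$$|S_n(I)|\le Cq_n\quad\text{and}\quad|S_n(I)|\le\|K\|_\infty V_n(I)+C\ln n.\tag{5.5}$$

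**Lemma 5.1** *For every block $I$ and every $y\ge4$,*
$$E\big[V_n(I)^2;\,V_n(I)\ge y\big]\le Cq_nv_n^2\sum_{y/4\le j\le Rq_n}\big(1+\Pi(j\delta_n)\big).$$

*Proof.* Suppose that $V=V_n(I)\ge y$. Among the $V$ indices counted, pair each of the first $\lceil V/4\rceil$ with each of the last $\lceil V/4\rceil$. This gives at least $V^2/16$ pairs at distance at least $y/4$. Two given indices at distance $j$ are both counted with probability at most $Cv_n^2(1+\Pi(j\delta_n))$. Sum over the pairs. ∎

We shall truncate block sums at a level $B_n$, in one of three situations.

- **(S1)** $a+2b>1$, and $B_n=1/\delta_n$.
- **(S2)** (C2) holds, and $B_n$ is chosen so that $q_n=o(B_n)$ and $B_n^2\ln n=o(nv_n)$.
- **(S3)** (C3) holds, and $B_n=(nv_n)^{1/4}$.

Let $\Theta_n=(n/q_n)\sup_IP(|S_n(I)|>B_n)$, the supremum being over blocks.

**Lemma 5.2** *We have $\Theta_n\le n^{-c}$ in (S1), $\Theta_n=0$ in (S2), and $\Theta_n\le n^{-9}$ in (S3). In all three situations $q_n^2\Theta_n=o(B_n^2)$.*

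*Proof.* Situation (S2) is clear from (5.5). In the other two, (5.5) shows that $|S_n(I)|>B_n$ implies $V_n(I)\ge cB_n$.

In (S1), apply Lemma 5.1 with $y=cB_n$. The lags $j\delta_n$ are bounded below, so $P(V_n(I)\ge cB_n)\le Cq_n^2v_n^2\delta_n^2$. Thus $\Theta_n\le Cn\delta_nv_n^2\ln n=n^{1-a-2b+o(1)}$.

In (S3), successive conditioning and (5.2) give, for fixed $k$,
$$E\binom{V_n(I)}k\le Cq_nv_n\Big(Cv_n\sum_{j\le Rq_n}\big(1+(j\delta_n)^{-\gamma_0}\big)\Big)^{k-1}\le(C\ln n)^k .$$
Since $B_n\ge n^c$, Markov's inequality with $k$ large gives the claim.

The last assertion follows, because $q_n\le CB_n\ln n$ in (S1) and $q_n\le n$ always. ∎

**Lemma 5.3** *In each of (S1), (S2), (S3), for every $\varepsilon\in(0,1)$ there is $C$ such that, for all $I\subset\{1,\dots,n\}$,*
$$P\Big(|S_n(I)|>(1+\varepsilon)\sigma\sqrt{2|I|v_n\ln n}+CB_n\ln n\Big)\le Cn^{-1-\varepsilon}.$$

*Proof.* Cut $\{1,\dots,n\}$ into consecutive runs of $q_n$ integers, and number the runs modulo $R+1$. One residue class contains at most $|I|/R$ elements of $I$. Let $I''$ be the set of these elements and $I'=I\setminus I''$. Each of $I'$ and $I''$ is a union of at most $Cn/q_n$ blocks, separated in time by at least $L\ln n$.

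Apply (5.4) to the block sums $Y_j$ of $I'$. Then $\sum|Y_j-Y_j^*|\le1$ with probability at least $1-Cn^{-9}$. As in Fuk and Nagaev (1971), split $Y_j^*=Y_j^\flat+Y_j^\sharp$ with $Y_j^\flat=Y_j^*\mathbf 1\{|Y_j^*|\le B_n\}$. By Bernstein's inequality and (5.3), with probability at least $1-2n^{-1-\varepsilon}$,
$$\Big|\sum_j(Y_j^\flat-EY_j^\flat)\Big|\le(\sigma+o(1))\sqrt{2(1+\varepsilon)|I'|v_n\ln n}+4B_n\ln n .$$

Next, $\sum|EY_j^\flat|=\sum|EY_j^\sharp|\le Cq_n\Theta_n\le B_n$. By independence, the probability that at least $k$ of the $Y_j^\sharp$ are nonzero is at most $(C\Theta_n)^k$. So, with probability at least $1-Cn^{-2}$, they all vanish in (S2) and (S3), and a bounded number of them are nonzero in (S1). In (S1), each is at most $Cq_n\le CB_n\ln n$ in absolute value.

Treat $I''$ in the same way, and choose $R$ such that $\sqrt{1+\varepsilon}\,(1+R^{-1/2})<1+\varepsilon$. ∎

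### 5.2 Proof of Theorem 2.1

**Upper bounds.** Suppose that the scheme is not exceptional and that $a+2b\le1$. Since $a\le b$, we then have $2a+b<1$, so (C2) holds. Thus a scheme that is not exceptional falls under (S1) or (S2). Part (a) follows from Lemma 5.3 and the Borel–Cantelli lemma.

Under any of (C1), (C2), (C3), we are in one of the three situations with
$$B_n^2\ln n=o(nv_n).\tag{5.6}$$
So Lemma 5.3 also gives the upper bound in (2.1).

**Lower bound.** We cut time into about $\ln N$ windows and, after each window, keep the grids that did best in it. This is in the spirit of the multiscale second moment method (Kistler, 2015), and it needs only a bivariate central limit theorem.

Fix $z>0$ and $\varepsilon\in(0,1)$. Let $p$ be the probability that a standard normal variable exceeds $z$, and let $\kappa=(1-\varepsilon)/\ln(2/p)$. For large $N$ put
$$J=\lfloor\kappa\ln N\rfloor,\qquad T=N\delta_N,\qquad G_0=\{N+l\lceil\ln N\rceil:\ 0\le l<N/(\ln N)^3\}.$$
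For $1\le j\le J$ and $n\in G_0$ let
$$W_j=\Big(\frac{(j-1)T}J,\ \frac{jT}J-L\ln N\Big],\qquad I_{n,j}=\{i:i\delta_n\in W_j\},\qquad\xi_{n,j}=\frac{S_n(I_{n,j})}{\sigma\sqrt{nv_n/J}} .$$
Since $n\delta_n\ge T$, we have $I_{n,j}\subset\{1,\dots,n\}$. Uniformly, $n\sim N$, $\delta_n\sim\delta_N$, $v_n\asymp v_N$ and $|I_{n,j}|\sim n/J$.

**Lemma 5.4** *As $N\to\infty$, $(\xi_{n,j},\xi_{n',j})$ converges in law to a pair of independent standard normal variables, uniformly in $j$ and in $n<n'$ in $G_0$.*

*Proof.* The variances tend to $1$ by (5.3). For the covariance, write $\delta_n/\delta_{n'}=1+\theta$. By A2.2(ii), $\theta\sim a(n'-n)/N$. Hence $\theta\to0$ and $Q\theta\ge c$, where $Q=|I_{n,j}|$.

Fix $\eta\in(0,1/2)$. For given $i$, the indices $i'$ with $|i\delta_n-i'\delta_{n'}|\ge\eta\delta_{n'}$ contribute to $\mathrm{Cov}(S_n(I_{n,j}),S_{n'}(I_{n',j}))$ at most
$$Cv_n^2\Big(\Pi(\eta\delta_{n'})+\sum_{l\ge1}\Pi(l\delta_{n'})\Big)=o(v_n),$$
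by (5.1) and (5.2). At most one other index $i'$ remains, and it contributes at most $Cv_n$. It exists only if $i\theta$ is within $\eta$ of an integer. This happens for at most $(Q\theta+2)(2\eta/\theta+1)\le CQ(\eta+\theta)$ values of $i$. So $\limsup|\mathrm{Cov}(\xi_{n,j},\xi_{n',j})|\le C\eta$, and the covariance tends to $0$.

Now consider $\lambda\xi_{n,j}+\lambda'\xi_{n',j}$. Cut $W_j$ into alternating long and short intervals, of lengths $RL\ln N$ and $L\ln N$. By (5.3), the short intervals contribute a term of variance $O(1/R)$. By (5.4), the contributions of the long intervals can be replaced by independent variables, with an error tending to $0$ in $L^2$.

For each of the two grids, the long intervals define blocks $I$, and
$$\sum_IE\big[S_n(I)^2;\,|S_n(I)|>B_n\big]\le Cq_n^2\Theta_n=o(B_n^2).$$
Moreover $B_n^2=o(nv_n/J)$ by (5.6). So Lindeberg's condition holds for each grid, and hence for the linear combination. Let $N\to\infty$ and then $R\to\infty$, and apply the Cramér–Wold device. ∎

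Let $M_0=|G_0|$ and $M_j=\lceil pM_{j-1}/2\rceil$. Then $M_J\ge N^\varepsilon/(\ln N)^3\to\infty$. Let $G_j$ consist of the $M_j$ elements of $G_{j-1}$ with the largest $\xi_{n,j}$, ties being broken by the index. Put $\zeta_j=\min_{n\in G_j}\xi_{n,j}$.

The set $G_{j-1}$ depends only on the path on $W_1,\dots,W_{j-1}$. So for any bounded function $F$ of the path on $W_j$, the covariance inequality for strong mixing gives
$$|\mathrm{Cov}(\mathbf 1\{n,n'\in G_{j-1}\},F)|\le CN^{-10}\|F\|_\infty.\tag{5.7}$$
Put $\chi_n=\mathbf 1\{\xi_{n,j}>z\}-p$. Expanding the square, and using (5.7) and Lemma 5.4,
$$E\Big(\frac1{M_{j-1}}\sum_{n\in G_{j-1}}\chi_n\Big)^2\le\frac1{M_{j-1}}+\max_{n\ne n'}|E\chi_n\chi_{n'}|+CN^{-8}\to0 .$$
Hence $P(\zeta_j\le z)\to0$, uniformly in $j$.

At least half of the elements of $G_{j-1}$ satisfy $\xi_{n,j}\le\zeta_j$. So the negative part of $\zeta_j$ satisfies
$$(\zeta_j^-)^2\le\frac2{M_{j-1}}\sum_{n\in G_{j-1}}\xi_{n,j}^2 .$$
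Since $\xi_{n,j}^2\le CN^2$, (5.7) gives $E(\zeta_j^-)^2\le4$. By the Cauchy–Schwarz inequality, $E(z-\zeta_j)^+\to0$ uniformly in $j$. Therefore $J^{-1}\sum_j\zeta_j\ge z-o_P(1)$, and every $n\in G_J$ satisfies
$$\sum_{j\le J}S_n(I_{n,j})\ge\sigma\sqrt{nv_n\ln n}\,\big(z\sqrt\kappa-o_P(1)\big).$$

For each $n\in G_0$, the indices $i\le n$ outside $\bigcup_jI_{n,j}$ form a deterministic set of size $o(n)$. By Lemma 5.3, (5.6) and a union bound, their contribution is $o(\sqrt{nv_n\ln n})$ for all $n\in G_0$ simultaneously, with probability tending to one. Thus
$$P\Big(\max_{n\in G_0}\frac{S_n}{\sigma\sqrt{nv_n\ln n}}>z\sqrt\kappa-\varepsilon\Big)\to1 .$$
Events whose probabilities tend to one occur infinitely often a.s. Finally $z^2/\ln(2/p)\to2$ as $z\to\infty$. Letting $z\to\infty$ and $\varepsilon\to0$ proves (2.1). ∎

### 5.3 Proof of Theorem 3.1

We treat (a) and (b) together. Put $A_k=A\ge1$ in case (a) and $A_k=k$ in case (b). Choose $\kappa,r>0$ such that $K\ge\kappa$ on the ball of radius $r$ about the origin.

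**Step 1: the scales.** There is an infinite set $\mathcal N$ of integers on which $\psi_n\le C_0\rho_n$. Indeed, if $a+b\ge1$, then $\rho_n=n^{o(1)}$ and the inequality holds for all large $n$. If $a+b<1$, then $\rho_n\asymp\ln n/\tau_n$, and it holds along any subsequence on which $n\delta_n^2v_n/\ln n$ is bounded. In case (b) we have $a+b\ge1$, and we choose $\mathcal N$ so that $\tau_n\to0$ along it.

We pick $N_1<N_2<\cdots$ in $\mathcal N$. When $k$ is fixed, we write $N=N_k$, $\delta=\delta_N$, $v=v_N$, $\tau=\tau_N$, and
$$\ell=\ell_k=A_k\ln(1+\tau),\qquad m=\lfloor\ell/\delta\rfloor,$$
$$E_k=\{y:\ rh_{2N}/2<|y-x|\le rh_{2N}\},\qquad\mu_k=\int_{E_k}f .$$
Note that $\ell/\delta=A_kNv\rho_N$ and $C_0^{-1}\sqrt{\ln N/(Nv)}\le\rho_N\le1$. So, if the $N_k$ are large and sparse enough, the sets $E_k$ are disjoint and
$$c_0v\le\mu_k\le Cv,\qquad\mu_{k+1}\le\frac{2^{-k}\mu_k}N,\qquad1\le m\le\frac N4,\qquad v+\frac{Nv}{m^2}\le2^{-k},\tag{5.8}$$
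with $0<c_0\le1$. In case (a) we also arrange that either $(\ell_k)$ is bounded or $\ell_k\ge k$ for all $k$. In case (b) we arrange that $5\ell_k\le e^{-k}$. By A2.2(ii) we may assume that
$$\delta/4\le\delta_n\le2\delta,\qquad\delta_n-\delta_{n+1}\ge\frac{a\delta}{9N}\qquad(N\le n<2N).\tag{5.9}$$
For these $n$ we have $K_n\ge\kappa$ on $E_k$.

**Step 2: random combs.** Put
$$w=w_k=\min\Big(e^{-1/v},\frac{am\delta}{5N}\Big),\qquad\eta=\frac{c_0}{2A_k},\qquad\lambda=\frac\eta{Nw},\qquad\beta=(1+\tau)^{-1/2}.$$
By (5.9), the intervals $P_n=[\delta_n-\frac w{4m},\delta_n+\frac w{4m}]$, $N\le n<2N$, are disjoint. Let $\mathcal P$ be their union and $\nu$ the uniform law on $\mathcal P$. Then
$$\mathcal P\subset[\delta/8,4\delta],\qquad\mathrm{Leb}(\mathcal P)\ge\frac{Nw}{2m},\qquad w\le\frac\delta{20}.\tag{5.10}$$

The *comb* with origin $s$ and period $p$ is the set $\bigcup_{j=0}^{m-1}[s+jp,\,s+jp+w]$. Take a Poisson process of points $s_0$ on $\mathbb R$ with rate $\beta/\ell$. To each point attach an independent *cluster* of combs, whose parameters $(s,p)$ form a Poisson process on $[s_0,s_0+\ell]\times\mathcal P$ with intensity $(\lambda/\beta)\,ds\,\nu(dp)$. The cluster lies in $[s_0,s_0+5\ell]$, which we call its *span*.

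Let $\mathcal C_k$ be the union of all the combs. It is a stationary random set, and the parameters $(s,p)$ have mean measure $\lambda\,ds\,\nu(dp)$. Hence
$$P(0\in\mathcal C_k)\le\lambda mw=\eta m/N\le c_0v\rho_N/2\le\mu_k/2.\tag{5.11}$$

We claim that, for $u>w$,
$$P(0\in\mathcal C_k,\ u\in\mathcal C_k)\le\frac{C\eta m^2}{\beta N^2}\le CA_k\,\mu_k^2\,e^{-\ell_k/A_k}.\tag{5.12}$$
Combs from two different clusters cover $0$ and $u$ with probability at most $(\lambda mw)^2$. Two combs from one cluster do so with probability at most $(\lambda mw)^2/\beta$.

A single comb can cover both points only if $|u-jp|\le w$ for some $j\ge1$. By (5.10), this forces $u/(6\delta)\le j\le16u/\delta$. The periods concerned therefore have Lebesgue measure at most $\sum_j2w/j\le Cw$, and $\nu$-measure at most $Cm/N$. So this case has probability at most $\lambda mw\cdot Cm/N$.

This proves the first inequality in (5.12). The second follows from $m/N\le A_kv\ln(1+\tau)/\tau$ and from the boundedness of $(1+\tau)^{3/2}\ln^2(1+\tau)/\tau^2$ on $(0,\infty)$.

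**Step 3: the process.** Take the sets $\mathcal C_k$ independent. Let $\iota_t$ be the largest $k$ such that $t\in\mathcal C_k$, with $\iota_t=0$ if there is none or if there are infinitely many. For each $t$, the latter event is null by (5.11). Put $\mu_0=1$ and
$$\varphi_k=\frac{f\mathbf 1_{E_k}}{\mu_k}\quad(k\ge1),\qquad\varphi_0=\frac{f-\sum_{k\ge1}P(\iota_0=k)\varphi_k}{P(\iota_0=0)} .$$
By (5.11) these are probability densities, $\varphi_0\le2f$, and $\sum_{k\ge0}\mu_k\varphi_k\le3f$.

Let $\Gamma$ be an independent, measurable, centred stationary Gaussian process with covariance
$$\Lambda(u)=\sum_{j\ge1}2^{-j}(1-|u|^{1/j})^+ .$$
It exists by Pólya's criterion, and it is $1$-dependent. Let $U_t$ be the fractional part of $\Gamma_t$. Its density on $[0,1)$ is bounded below. The conditional density of $U_u$ given $\Gamma_0$ is at most $1+(1-\Lambda(u)^2)^{-1/2}$. So for every $\gamma>0$ and $0<u<1$, the law of $(U_0,U_u)$ is at most $C_\gamma u^{-\gamma}$ times the product of its marginals.

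Choose Borel maps $\Phi_k$ such that $\Phi_k(U_0)$ has density $\varphi_k$, with $\Phi_k$ taking its values in $E_k$ for $k\ge1$. Define
$$X_t=\Phi_{\iota_t}(U_t).$$
This process is measurable and strictly stationary, with marginal density $f$.

**Step 4: verification of A2.1, with $u_0=1$.**

*Small lags.* Let $0<u<1$ and $Q_k(u)=P(0\in\mathcal C_k,u\in\mathcal C_k)/\mu_k^2$. We have $P(\iota_0=j,\iota_u=k)\le\mu_j\mu_k$ unless $j=k\ge1$. Conditioning on $(\iota_0,\iota_u)$, and using that the $E_k$ are disjoint, we see that $f_u$ exists and
$$f_u\le C_\gamma u^{-\gamma}\big(9+\sup_kQ_k(u)\big)\,f\otimes f .$$
We bound $Q_k(u)$ in three ranges.

- If $u\le w_k$, then $Q_k(u)\le1/\mu_k\le C/v\le C\ln(1/u)$.
- If $w_k<u\le5\ell_k$, then $Q_k(u)\le CA_k$ by (5.12). In case (b), $A_k=k\le\ln(1/u)$.
- If $u>5\ell_k$, the two events are independent and $Q_k(u)\le1$.

So A2.1(v) holds with every positive exponent.

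*Large lags.* In case (b) all spans are shorter than $1$. Hence $X$ is $1$-dependent and nothing remains to be checked.

In case (a), let $u\ge1$. Then $U_0$ and $U_u$ are independent, so
$$f_u-f\otimes f=\sum_{j,k\ge0}\mathrm{Cov}(\mathbf 1\{\iota_0=j\},\mathbf 1\{\iota_u=k\})\,\varphi_j\otimes\varphi_k .$$
Let $c_i(u)=|\mathrm{Cov}(\mathbf 1\{0\in\mathcal C_i\},\mathbf 1\{u\in\mathcal C_i\})|$. It vanishes for $u>5\ell_i$. Since $P(0\in\mathcal C_i)^2$ also satisfies the bounds in (5.12), we get $c_i(u)\le C\mu_i^2e^{-u/(5A)}$.

Almost surely, $\mathbf 1\{\iota_t=j\}$ is a product over $i\ge1$ of independent factors. The factor is $1$ for $i<j$, $\mathbf 1\{t\in\mathcal C_i\}$ for $i=j$, and $\mathbf 1\{t\notin\mathcal C_i\}$ for $i>j$. For numbers in $[0,1]$ we have $|\prod x_i-\prod y_i|\le\sum|x_i-y_i|$. Therefore
$$|\mathrm{Cov}(\mathbf 1\{\iota_0=j\},\mathbf 1\{\iota_u=k\})|\le\sum_{i\ge\max(j,k,1)}c_i(u)\le C\mu_j\mu_ke^{-u/(5A)}.$$
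Thus $|f_u-f\otimes f|\le Ce^{-u/(5A)}f\otimes f$, which gives A2.1(iv).

*Mixing.* Still in case (a), delete the clusters whose span contains $[0,u]$, where $u\ge1$. The past before $0$ and the future after $u$ then become independent. The probability that some cluster is deleted is at most
$$\sum_{k:\,5\ell_k\ge u}5e^{-\ell_k/(2A)} .$$
This sum is zero for large $u$ if $(\ell_k)$ is bounded, and it is $O(e^{-u/(20A)})$ if $\ell_k\ge k$. Since $\alpha(u)$ is at most three times that probability, A2.1(iii) holds.

**Step 5: some grid is in phase with a comb.** Say that the comb $(s,p)$ is *locked on $n$* if $p\in P_n$ and $i\delta_n-s\in[w/4,3w/4]$ for some integer $1\le i\le N/2$. The comb then contains the $m$ sampling instants $(i+j)\delta_n$, $0\le j<m$. The expected number of locked combs at scale $k$ is
$$\lambda\lfloor N/2\rfloor\frac w2\sum_n\nu(P_n)\in[c\eta,\,1].\tag{5.13}$$

Given $s_0$, the number of locked combs in the corresponding cluster is Poisson with mean
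$$\theta(s_0)\le\frac\lambda\beta\cdot\frac{3\ell w}\delta=\frac{3c_0v}2\cdot\frac{\sqrt{1+\tau}\,\ln(1+\tau)}\tau\le1 .$$
So it is positive with probability at least $\theta(s_0)/2$. The number of clusters containing a locked comb is therefore Poisson with mean at least $c\eta/2$. The scales are independent and $\sum_k1/A_k=\infty$. Hence, almost surely, there is a locked comb at infinitely many scales.

**Step 6: effect on the estimator.** Consider a cluster of scale $k$ containing a comb locked on $n$. Let $X'$ be the process obtained by deleting this cluster, and let $S_n'$ be the sum $S_n$ computed from $X'$. Let $W$ be the sum of $|K_n(X'_{i\delta_n})|$ over the instants $i\delta_n$ in the span of the cluster. Call the pair (cluster, $n$) *bad* if one of the following holds:

- $|S_n'|>\kappa m/4$;
- $W>\kappa m/8$;
- some instant $i\delta_n$, $i\le n$, lies in a set $\mathcal C_{k'}$ with $k'>k$.

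For a Poisson process $\Xi$ with intensity $\mathsf m$ and for $F\ge0$, Mecke's formula (Last and Penrose, 2018, Chapter 4) reads
$$E\sum_{\xi\in\Xi}F(\xi,\Xi\setminus\{\xi\})=\int EF(\xi,\Xi)\,\mathsf m(d\xi).$$
Apply it to the clusters of scale $k$. In computing the expected number of bad pairs, we may then treat $X'$ as a copy of $X$ independent of the cluster. By Step 4, (5.3) applies to $X$, and moreover $EW\le Cmv$. So by (5.13), (5.11) and (5.8), the expected number of bad pairs is at most
$$C\Big(\frac{Nv}{m^2}+v+N\mu_{k+1}\Big)\le C2^{-k}.$$
Almost surely, only finitely many scales have a bad pair.

Take a pair that is not bad. At each sampling instant $t$, either $X_t=X'_t$, or $t$ lies in the span and $X_t\in E_k$. At the $m$ instants of the locked comb, $X_t\in E_k$. Since $K_n\ge\kappa$ on $E_k$, we get $S_n\ge S_n'+\kappa m-2W\ge\kappa m/2$. Thus
$$D_n\ge\frac{\kappa m}{4Nv}\ge\frac\kappa8A_k\,\rho_N .$$
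In case (a), $\psi_n\le C\psi_N\le CC_0\rho_N$, with constants that do not depend on $A$. Since $A$ is arbitrary, this proves (a). In case (b), $A_k\rho_{N_k}\to\infty$ while $E\hat f_n(x)$ is bounded. This proves (b).

**Step 7: part (c).** Take instead $w=am\delta/(5N)$ and $\mathcal P=[\delta/8,4\delta]$. Then (5.10) still holds. The only change in Steps 2 to 4 concerns the range $u\le w_k$. There $w_k\le C\ln N/N$, so $Q_k(u)\le C/v\le Cu^{-b'}$ for any $b'>b$. Hence $X\in\mathcal X(f,\gamma_0)$.

Any sequence $(\delta_n')$ as in the statement satisfies A2.2 with the same $a$, and satisfies (5.9) for large $k$. Define the intervals $P_n$ from $\delta_n'$. They are disjoint, they lie in $\mathcal P$, and $\sum_n\nu(P_n)\ge a/40$. Steps 5 and 6 now apply without change. ∎

### 5.4 Proof of Theorem 4.1

Let $N=2^k$, $v=v_N$, $\delta=\delta_N$ and $B=\sqrt{Nv}/\ln\ln N$. For $N\le n<2N$,
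$$nv\big(\bar f_n(x)-E\bar f_n(x)\big)=S_N(\{1,\dots,n\}).$$
Fix $R\ge3$ and put $\varepsilon=1/R$. Cut $\{1,\dots,2N\}$ into alternating long and short runs, of lengths $Rq_N$ and $q_N$. For every $c>0$,
$$\sum_{\text{runs }I}E\big[V_N(I)^2;\,V_N(I)\ge cB\big]\le\frac{CNv}{(\ln N)^2}.\tag{5.14}$$
Under (C2) the left side vanishes, since $q_N=o(B)$. Otherwise, Lemma 5.1 bounds it by
$$CNv\Big(q_Nv+v\sum_{j\ge cB/4}\Pi(j\delta)\Big).$$
If $\gamma_0\le1$, the bracket is at most $Cv\ln N/\delta\le C(\ln N)^{-2}$. If $\gamma_0>1$, one must add $Cv\delta^{-\gamma_0}B^{1-\gamma_0}$, which is at most a negative power of $N$. This proves (5.14).

By (5.14), the probability that some run has $V_N(I)\ge cB$ is $O((\ln k)^2/k^2)$. So by (5.5), almost surely for large $k$, every partial sum within a run is at most $B$ in absolute value.

Apply (5.4) to the sums $Y_j$ over the long runs. Truncate the $Y_j^*$ at $B$ and centre them. This gives independent variables $\tilde Y_j$ bounded by $2B$. By (5.14), the centring constants add up to $o(\sqrt{Nv})$ in absolute value, and the total loss of variance is $o(Nv)$. Outside an event of probability $O(k^{-3/2})$, we thus have $\sum_j|Y_j-\tilde Y_j|=o(\sqrt{Nv})$. The same holds for the short runs.

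Now apply Bernstein's maximal inequality with $t=(1+\varepsilon)\ln k$, together with (5.3) and the Borel–Cantelli lemma. For each fixed $s>0$ we obtain:

$(*)$ *If, for each $k$, one selects deterministically runs of one type with at most $sN$ indices in all, then almost surely for large $k$ all their cumulated sums are at most $(1+\varepsilon)\sigma\sqrt{2sNv\ln\ln N}$ in absolute value.*

**Upper bound.** Apply $(*)$ to all the short runs, with $s=2\varepsilon$. Apply it also to the long runs contained in $[1,(1+l\varepsilon)N]$, for $l=1,\dots,R$. The upper limit in the theorem is then at most $(1+\varepsilon)(\sqrt{1+\varepsilon}+\sqrt{2\varepsilon})\sqrt2\,\sigma$.

**Lower bound.** Let $I_N$ be the union of the long runs contained in $(\varepsilon N,N]$, so that $|I_N|\ge(1-2\varepsilon)N$. Let
$$F_k=\big\{S_N(I_N)>(1-2\varepsilon)\sigma\sqrt{2Nv\ln\ln N}\big\}.$$
Kolmogorov's lower bound for the $\tilde Y_j$ gives $P(F_k)\ge k^{-1+\varepsilon}$ for large $k$.

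The event $F_k$ depends only on the path on $(\varepsilon N\delta_N,N\delta_N]$. Choose an integer $g$ such that $2^{-g(1-a)}<\varepsilon/2$. Along $k=gj$, the gap before each of these intervals is eventually at least $\varepsilon N\delta_N/2$. So the corresponding mixing coefficients $\alpha^{(j)}$ are summable. Since $\sum_jP(F_{gj})=\infty$,
$$P\Big(\bigcap_{j\ge j_0}F_{gj}^c\Big)\le\prod_{j\ge j_0}P(F_{gj}^c)+\sum_{j>j_0}\alpha^{(j)}=\sum_{j>j_0}\alpha^{(j)}\xrightarrow[j_0\to\infty]{}0 .$$
Hence infinitely many $F_k$ occur a.s.

The other indices of $\{1,\dots,N\}$ lie in long runs inside $[1,2\varepsilon N]$, in short runs, or in part of one run. By $(*)$, they eventually contribute at most $2(1+\varepsilon)\sigma\sqrt{4\varepsilon Nv\ln\ln N}+B$ in absolute value. Letting $R\to\infty$ in both bounds ends the proof. ∎

### 5.5 Proof of the corollaries

Corollary 3.1 combines Theorems 2.1 and 3.1, since $\rho_n\asymp\ln n/\tau_n$ when $a+b<1$. The class is not empty: omit the combs in Step 3 of Section 5.3.

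In Corollary 3.2, we have $b=d/(2r_0+d)$ and $a=r^*/(2r_0+d)$. Consequently
$$1-2a-b=\frac{2(r_0-r^*)}{2r_0+d},\qquad1-a-b=\frac{2r_0-r^*}{2r_0+d},\qquad\frac{n\delta_n^2h_n^d}{\ln n}=c_1^{2r_0+d}\Big(\frac{\delta_n}{h_n^{r_0}}\Big)^2 .$$
So (C2) holds if $r_0>r^*$, or if $r_0=r^*$ and $\gamma_0=1$. Condition (C1) holds if $r_0=r^*$ and $\gamma_0>1$. Part (a) follows from (2.1), taken with both signs, and from (3.1). Parts (b) and (c) follow from Corollary 3.1, the bias being negligible.

Corollary 4.1 follows from Theorem 4.1 and (3.1). ∎
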